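# Competition for two rewards sustains arbitrarily many exploration types at long horizons

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Animals of one species often differ, heritably, in how much they explore. How much of this variation can competition for food maintain? Here we study this question in the foraging model of Wolfe and Plotkin, extended from a line to any finite connected graph, and from one pair of foragers to an infinite population paired at random. Each forager is an $\varepsilon$-greedy temporal-difference learner that values a site by its unshared reward. It starts at a reward of size $1$, and a reward of size $R>1$ lies undiscovered at distance $d\ge3$. We prove that selection leaves finitely many exploration rates. For a fixed graph and fixed $1<R<2$, their number grows with the foraging horizon $T$ as
$$\frac{(d-2)(3d+2)}{16\pi^2d^2(d+1)^2}\,(\log T)^2+O(\log T).$$
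A companion law covers $R\ge2$, and shows that the number stays bounded for each fixed $R>2$. As $T\to\infty$, the rescaled distribution of rates converges to a limit that depends on the graph only through $d$. For $R>2$ and long horizons, the social dilemma found numerically on the line occurs on every such graph, and its inefficient outcome is the one that evolves.

---

Some individuals in an animal population search widely, while others keep to the resources they know. Such differences can be consistent and heritable, and explaining their persistence is a central problem in the study of animal personality (Dingemanse and Wolf 2010). Frequency-dependent selection can maintain responsive and unresponsive types (Wolf et al. 2008), and it can act disruptively on learning rules (McNamara et al. 2024). A harder question is how many types will coexist, and which features of the environment set that number.

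Wolfe and Plotkin (2026) introduced a model in which this question can be made precise. Two temporal-difference learners (Sutton 1988) move on a line between a known reward and a larger unknown one, and each has a fixed exploration rate. Their computations show three kinds of equilibrium, in which neither forager, one forager or both foragers explore, and these equilibria are often collectively wasteful. They conjecture that the same behavior occurs on other graphs once exploration rates are rescaled by the time needed for discovery. They also leave open which outcome evolves when the rates are heritable.

Here we determine what evolves at long horizons, on every finite connected graph in which the two rewards are at least three steps apart. We first show that selection produces a discrete set of exploration types. We then count the types. When half of the distant reward is worth less than the whole of the near one, the count grows without bound, and we obtain its exact leading term. Finally, we prove a long-horizon form of the conjecture on general graphs, and show that selection does not remove the social dilemma.

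## Model

### A learner on a graph

The environment is a finite connected graph $G$ with $|G|$ sites. A home site $o$ yields reward $1$ per step, and a site $z$ at graph distance $d\ge3$ from $o$ yields $R>1$. All other sites are empty. Rewards are discounted by $\gamma=e^{-1/T}$, and we assume throughout that $\gamma^{|G|}R>1$.

An agent starts at $o$ with a table of values in which $Q(o)=1$ and all other entries are zero. It sets $Q(z)=R$ on first reaching $z$. On each arrival at an empty site $s$ it sets
$$Q(s)=\gamma\max\{Q(s'):s'\in n(s)\},$$
where $n(s)$ consists of $s$ and its neighbors. Each step is of one of two kinds:

- with probability $1-\varepsilon$ the agent *exploits*, choosing a site of highest value in $n(s)$, with ties broken uniformly;
- with probability $\varepsilon$ it *explores*, moving to a uniformly chosen neighbor.

The agent has no map. On a graph with cycles its values depend on the route it happened to take, and its exploiting steps need not follow shortest paths.

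On a line this is the movement rule of Wolfe and Plotkin. Their agents record a halved value for a contested distant site, which is why they require $R>2$. Ours record the unshared reward, so that any $R>1$ is allowed. The same movement results if agents record their actual share on the first visit to *each* reward site, because the home site is shared at the start.

### A population of competing learners

Agents are drawn in pairs from an infinite population whose exploration rates have distribution $\nu$ on $[0,1]$. Two agents at the same site split its reward equally. Let $a_\varepsilon(n)$ and $b_\varepsilon(n)$ be the probabilities that an agent is at $o$ and at $z$ after $n+1$ steps, and let $\bar a,\bar b$ be their averages under $\nu$. Write $\langle y\rangle=(1-\gamma)\sum_{n\ge0}\gamma^ny(n)$. The two agents move independently, so the fitness of rate $\varepsilon$, measured as discounted reward per step, is
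$$f_\nu(\varepsilon)=\langle a_\varepsilon A+b_\varepsilon B\rangle,\qquad A=1-\bar a/2,\qquad B=R(1-\bar b/2).$$
We omit the reward at time zero, which is the same for everyone.

Following Jabin and Raoul (2011), we call $\nu$ an *evolutionarily stable distribution* (ESD) if it is supported on the global maximizers of $f_\nu$. We call agents with $\varepsilon=0$ *stayers*, and the positive rates in the support *exploring types*.

**Table 1.** Derived parameters

| Symbol | Interpretation |
|---|---|
| $c_G$ | probability that simple random walk from $o$ is at $z$ after $d$ steps |
| $\eta=(c_GT)^{-1/(d+1)}$ | scale of the exploration rates that evolve |
| $\lambda=(\varepsilon/\eta)^d$ | rescaled rate of discovery |
| $\alpha=1/d$ | exponent relating cost to discovery, $\varepsilon=\eta\lambda^\alpha$ |

## Results

### Selection produces a discrete set of exploration types

At every admissible horizon an ESD exists and has finite support. All ESDs have the same fitness function and the same mean occupancy of each reward site at each time. Replicator dynamics approach the set of ESDs from every initial distribution of full support (*SI Appendix*, Theorem 1). The dependence on starting conditions seen under local adjustment therefore disappears when a population contains the whole range of rates.

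### The number of types grows as the squared logarithm of the horizon

Our main result counts the exploring types $\varepsilon_1<\dots<\varepsilon_N$ of any ESD (*SI Appendix*, Theorem 2). Fix the graph and let $T\to\infty$. For $1<R<2$,
$$N=\frac{(d-2)(3d+2)}{16\pi^2d^2(d+1)^2}\,(\log T)^2+O(\log T).\tag{1}$$
For $R\ge2$, uniformly over bounded $R$,
$$N=\frac{(d-2)(3d+2)}{16\pi^2(d+1)^2}\,\log^2(R-2+\eta)+O\big(1+|\log(R-2+\eta)|\big).\tag{2}$$
Hence the number of types is unbounded in $T$ exactly when $R\le2$.

When $1<R<2$, stayers make up a fraction $(2-R)/(R+1)+O(\eta)$ of the population. The exploring types range from order $T^{-1/d}$ to order $T^{-1/(d+1)}$, with bounded ratios between neighbors. Slow explorers are rare: away from the bottom of this range, the fraction exploring at a positive rate below $\varepsilon$ is of order $(\varepsilon/\eta)^{d+1}$.

The intuition is that the presence of stayers nearly equalizes the long-run returns at the two sites. An explorer then profits mainly while its competitor is still searching. For a wide range of rates to be equally fit, the fraction of explorers still searching at time $t$ must decay roughly as $t^{-1-1/d}$. Each type contributes approximately one exponential to this fraction, so many types are needed to assemble the power law.

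### The long-horizon outcome depends on the graph only through distance

For fixed $R>1$, the distribution of $\varepsilon/\eta$ at an ESD converges as $T\to\infty$, and the limit depends only on $d$ and $R$ (*SI Appendix*, Theorem 3). Dimension, cycles and dead ends affect the limit only through the unit $\eta$ in which rates are measured.

### The inefficient outcome is the one that evolves

One stayer and one explorer can together collect $R+1-o(1)$ per step. A pair drawn from an ESD collects, in the limit, only $R$ if $R\ge2$, and $3R/(R+1)$ if $1<R<2$. The relative loss is greatest at $R=2$, where it is one third.

For $R>2$ the two-player game itself has a strict social dilemma at all sufficiently long horizons. Both agents explore at every pure Nash equilibrium, although a locally stable pair with one stayer earns more (*SI Appendix*, Theorem 4).

## Discussion

Two fixed rewards and one heritable parameter are enough to maintain arbitrarily many behavioral types. The distant reward at an early time and the same reward at a late time act as different resources, and exploration rates determine access to them. Coexistence of many types on few resources is familiar from tradeoffs involving colonization or seed size (Tilman 1994; Geritz et al. 1999). Here the tradeoff arises from the learning rule, and the resulting diversity can be counted.

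The closest mathematical precedent is in contest theory. If the errors and the lower cutoff are dropped from our equilibrium condition, it becomes, after reweighting, that of a Tullock contest with exponent $d$. Ewerhart (2015) proved that symmetric equilibria of such contests have infinitely many mass points when the exponent exceeds two. We borrow his idea of testing the lowest positive bid against zero. Our uniqueness argument for the limit uses positivity of the Cauchy kernel, as does Ewerhart (2024). Ewerhart and Sun (2018) bound the support size from below in the related Hirshleifer contest, and Kuang and Lu (2026) extend the theory of discrete supports to contests with several battles. These results concern explicitly given payoffs and do not supply a sharp count.

Our proof also draws on rational approximation. Double interpolation at the mirror images of the poles is the optimality condition of Meier and Luenberger (1967); see Baratchart and Yattselev (2009) for asymptotic theory. The approximation of fractional powers by clustered poles goes back to Newman (1964), with sharp rates due to Stahl (2003). Trefethen et al. (2021) explain why the density of such poles tapers linearly on a logarithmic scale. In those problems the degree is prescribed. In ours selection chooses it, and the interpolation conditions hold only approximately.

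Several limitations remain. The counts are asymptotic on a fixed graph, and the coefficient in (1) is small, about $5\times10^{-4}$ for $d=3$. They show that diversity has no upper bound, but they do not imply many types at the horizons simulated by Wolfe and Plotkin. We have also ignored mutation and drift, which could blur neighboring types or remove rare ones. Distances $d\le2$, larger groups, clustered rewards and the evolution of signaling are not covered.

## Methods

The proof has three stages. We first show that discovery is nearly memoryless, whatever the learner has recorded (section S1). We then express fitness as a fractional power minus a rational function, with an error controlled in a complex sector (sections S3 and S4). Each exploring type supplies one pole and one approximate double zero. Finally, we remove the error by a contour integral and count the types with the argument principle (section S5). No step relies on simulation.

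## References

Baratchart L, Yattselev M (2009) Asymptotic uniqueness of best rational approximants to complex Cauchy transforms in $L^2$ of the circle. arXiv:0909.0461.

Dingemanse NJ, Wolf M (2010) Recent models for adaptive personality differences: a review. *Phil Trans R Soc B* 365:3947–3958.

Ewerhart C (2015) Mixed equilibria in Tullock contests. *Econ Theory* 60:59–71.

Ewerhart C (2024) On the uniqueness of the mixed equilibrium in the Tullock contest. Working Paper 457, University of Zurich.

Ewerhart C, Sun G-Z (2018) Equilibrium in the symmetric two-player Hirshleifer contest: uniqueness and characterization. *Econ Lett* 169:51–54.

Fretwell SD, Lucas HL (1969) On territorial behavior and other factors influencing habitat distribution in birds. *Acta Biotheor* 19:16–36.

Geritz SAH, van der Meijden E, Metz JAJ (1999) Evolutionary dynamics of seed size and seedling competitive ability. *Theor Popul Biol* 55:324–343.

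Gyllenberg M, Meszéna G (2005) On the impossibility of coexistence of infinitely many strategies. *J Math Biol* 50:133–160.

Jabin P-E, Raoul G (2011) On selection dynamics for competitive interactions. *J Math Biol* 63:493–517.

Kuang Z, Lu J (2026) Equilibrium architecture in multi-battle contests with count-dependent prizes. arXiv:2609.02031.

McNamara JM, Dall SRX, Houston AI, Leimar O (2024) The evolutionary consequences of learning under competition. *Proc R Soc B* 291.

Meier L, Luenberger DG (1967) Approximation of linear constant systems. *IEEE Trans Automat Control* 12:585–588.

Newman DJ (1964) Rational approximation to $|x|$. *Michigan Math J* 11:11–14.

Rosenthal RW (1973) A class of games possessing pure-strategy Nash equilibria. *Int J Game Theory* 2:65–67.

Stahl HR (2003) Best uniform rational approximation of $x^\alpha$ on $[0,1]$. *Acta Math* 190:241–306.

Sutton RS (1988) Learning to predict by the methods of temporal differences. *Mach Learn* 3:9–44.

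Tilman D (1994) Competition and biodiversity in spatially structured habitats. *Ecology* 75:2–16.

Trefethen LN, Nakatsukasa Y, Weideman JAC (2021) Exponential node clustering at singularities for rational approximation, quadrature, and PDEs. *Numer Math* 147:227–254.

Wolf M, van Doorn GS, Weissing FJ (2008) Evolutionary emergence of responsive and unresponsive personalities. *PNAS* 105:15825–15830.

Wolfe JP, Plotkin JB (2026) Competitive exploration in structured environments. arXiv:2610.34643.

---

# SI Appendix

We regard a sequence $y(n)$ as a step function of rescaled time $t$, with $n=\lfloor\eta Tt\rfloor$. Then, exactly,
$$\langle y\rangle=\eta\int_0^\infty e^{-\eta t}y(t)\,dt.$$
The letters $c,C$ denote positive constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

## S1. A single learner on an arbitrary graph

Here we show that the learner's history has little effect on when it finds the distant reward. Let $X_n$ be its site after $n$ steps, and $\tau$ the time of its first visit to $z$. Its *target* is $o$ before time $\tau$ and $z$ from then on.

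**Lemma 1.** *(i) The site and the table of values form a finite Markov chain. Its transition matrix $P(\varepsilon)$ is affine in $\varepsilon$ and does not depend on $R$ or $\gamma$. Values never decrease, and any $2|G|$ consecutive exploiting steps end at the target.*

*(ii) For all $\varepsilon$, we have $\langle1-a_\varepsilon-b_\varepsilon\rangle\ge\varepsilon/2$.*

*(iii) For small $\varepsilon$, with constants depending only on $G$,*
$$a_\varepsilon+b_\varepsilon=1-\varepsilon+O(\varepsilon^2),\qquad a_\varepsilon(t)=(1-\varepsilon)e^{-\lambda t}+O\big(\varepsilon^2+\varepsilon\lambda te^{-\lambda t/2}\big).\tag{S1}$$

*Proof.* (i) By induction on time, values never decrease, and every visited empty site $s$ has $Q(s)>0$ and a neighbor of value at least $Q(s)/\gamma$. Trace a value back through the updates that produced it. Values strictly increase as we go backward in time, so no site repeats. Every positive value is therefore $\gamma^j$ or $\gamma^jR$, where $j<|G|$ is the length of a path to $o$ or to $z$. Values of the second kind exceed all those of the first, so their ordering does not depend on $R$ or $\gamma$.

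The target has the strictly largest value. Away from the target, an exploiting step strictly increases the value of the occupied site. This is clear at empty sites. It also holds at $o$ after discovery, because the first walk back from $z$ leaves a value of the second kind next to $o$. There are at most $2|G|$ positive values, which proves (i).

(ii) Put $y=1-a_\varepsilon-b_\varepsilon$ and $y(-1)=0$. An exploring step from a reward site lands on an empty site. Hence $y(n)\ge\varepsilon(1-y(n-1))$, so $y(n)+y(n-1)\ge\varepsilon$. Take discounted averages.

(iii) Before discovery, call $j$ the *level* when the occupied site has value $\gamma^j$. The level is at least the distance to $o$. An exploring step raises it by at most one, and an exploiting step lowers a positive level by at least one. Only an exploring step can discover $z$.

An excursion from $o$ that is still under way after $k$ steps therefore contains at least $(k+1)/2$ exploring steps. One that discovers $z$ at step $k$ contains at least $(k+d)/2$. Discovery at step $k=d$ has probability exactly $\varrho=c_G\varepsilon^d$, whatever the table.

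Put $q_n=\mathbb P(\tau>n)$, and note that $q_{n-k}\le(1-\varepsilon)^{-k}q_n$. Decomposing at the last visit to $o$ gives
$$\mathbb P(X_n\ne o,\ \tau>n)\le\sum_{1\le k\le n}2^k\varepsilon^{\lceil(k+1)/2\rceil}q_{n-k}=O(\varepsilon)q_n.$$
In the same way, for $n\ge d$,
$$\mathbb P(\tau=n)=\varrho\,\mathbb P(X_{n-d}=o,\ \tau>n-d)+O\Big(\sum_{d<k\le n}2^k\varepsilon^{\lceil(k+d)/2\rceil}q_{n-k}\Big)=\varrho(1+O(\varepsilon))q_{n-1}.$$
Thus $\log q_n=-\varrho n(1+O(\varepsilon))+O(\varrho)$, and
$$q_n=e^{-\varrho n}+O(\varepsilon^2+\varepsilon\varrho ne^{-\varrho n/2}).$$

Outside an event of probability $O(\varepsilon^2)$, at most one of the last $4|G|$ steps up to time $n+1$ explores. By (i), $X_{n+1}$ is then the target if the last step exploits, and a neighbor of the target otherwise. Hence
$$a_\varepsilon(n)=(1-\varepsilon)q_n+O(\varepsilon^2),\qquad b_\varepsilon(n)=(1-\varepsilon)(1-q_n)+O(\varepsilon^2).$$
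Since $\varrho\eta T=\lambda$, this proves (S1). ∎

## S2. Selection leaves finitely many types

The arguments of this section are standard. They combine a congestion potential (Rosenthal 1973), analyticity (compare Gyllenberg and Meszéna 2005) and relative entropy (Jabin and Raoul 2011).

**Theorem 1.** *An ESD exists. All ESDs have the same $\bar a$, $\bar b$ and fitness function, and this function has finitely many maximizers. If $\nu^s$ solves the replicator equation*
$$\partial_s\nu^s=\Big(f_{\nu^s}-\int f_{\nu^s}\,d\nu^s\Big)\nu^s$$
*and $\nu^0$ has support $[0,1]$, then every weak limit point as $s\to\infty$ is an ESD.*

*Proof.* Define
$$\Psi(a,b)=a-a^2/4+R(b-b^2/4),\qquad \mathcal P(\nu)=\langle\Psi(\bar a,\bar b)\rangle.$$
The functional $\mathcal P$ is concave and weakly continuous, and its derivative toward $\mu$ is $\int f_\nu\,d(\mu-\nu)$. Its maximizers therefore exist and are exactly the ESDs. Strict concavity of $\Psi$ determines $\bar a$ and $\bar b$, and hence the fitness function.

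The series defining $f_\nu$ converges for complex $\varepsilon$ near $[0,1]$, where $\gamma\|P(\varepsilon)\|_\infty<1$. So $f_\nu$ is analytic there. At fixed $T$, (S1) gives
$$f_\nu'(0)=-\langle A\rangle<0.\tag{S2}$$
Thus $f_\nu$ is not constant, and it has finitely many maximizers.

Along the dynamics, $d\mathcal P/ds$ is the variance of fitness, which is nonnegative. If $\mu$ has bounded density with respect to $\nu^0$, then its relative entropy is finite and
$$\frac d{ds}\mathrm{KL}(\mu\|\nu^s)=-\int f_{\nu^s}\,d(\mu-\nu^s)\le\mathcal P(\nu^s)-\mathcal P(\mu).$$
Relative entropy is nonnegative, so $\lim_s\mathcal P(\nu^s)\ge\mathcal P(\mu)$. Such $\mu$ are weakly dense, and the last claim follows. ∎

## S3. Fitness at long horizons

From now on $T$ is large, and $R$ lies in a fixed compact subset of $(1,2)$ or of $[2,\infty)$. Constants may depend on $G$ and on that set. Fix an ESD $\nu$ with mean $\bar\varepsilon$, and write $f=f_\nu$, $D=B-A$ and $m=\langle B\rangle\in[R/2,R]$.

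**The scale of exploration.** On the triangle $a,b\ge0$, $a+b\le1$, the function $\Psi$ is maximized at
$$b^*=\min\Big\{1,\frac{2R-1}{R+1}\Big\},\qquad a^*=1-b^*.$$
This is the ideal free distribution (Fretwell and Lucas 1969). The partial derivatives there are $A^*=1-a^*/2$ and $B^*=A^*+(R/2-1)_+$. Expanding the quadratic gives
$$\Psi(a^*,b^*)-\Psi(a,b)\ge\tfrac12(1-a-b)+\tfrac14(a-a^*)^2+\tfrac14(b-b^*)^2.$$
By (S1), $\langle1-b_\eta\rangle=O(\eta)$. So the population with mass $a^*$ at $0$ and mass $b^*$ at $\eta$ has potential $\Psi(a^*,b^*)-O(\eta)$. The ESD does at least as well. With Lemma 1(ii), this yields
$$\bar\varepsilon=O(\eta),\qquad\big\langle(D-(R/2-1)_+)^2\big\rangle=O(\eta),\qquad\langle\bar b\rangle\to b^*,\qquad m\to B^*.\tag{S3}$$

Now $f(\eta)=m-O(\eta)$, whereas for every $\varepsilon$,
$$f(\varepsilon)=\langle(a_\varepsilon+b_\varepsilon)B\rangle-\langle a_\varepsilon D\rangle\le m-\varepsilon/4-\langle a_\varepsilon D\rangle.$$
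By (S3), $-\langle a_\varepsilon D\rangle\le C\sqrt\eta$, so every maximizer is $O(\sqrt\eta)$. For such rates (S1) gives $\langle a_\varepsilon\rangle=O(\eta/\lambda+\varepsilon^2)$. Applying the inequality again shows that every maximizer is $O(\eta)$.

**A rational approximation to fitness.** Let the exploring types have frequencies $\nu_1,\dots,\nu_N$ and discovery rates $\lambda_1<\dots<\lambda_N=O(1)$. Their total frequency is at least $\langle\bar b\rangle\ge c$. Let $\nu_0\ge0$ be the frequency of stayers. Put $\lambda_0=0$, $p_i=\lambda_i+\eta$, and
$$w_0=\frac{R-2+(R+1)\nu_0+R\bar\varepsilon}{2m},\qquad w_i=\frac{(R+1)(1-\varepsilon_i)\nu_i}{2m}\quad(i\ge1).\tag{S4}$$
Define the rescaled fitness deficit $U$ and two rational functions by
$$U(\lambda)=\frac{\max f-f(\eta\lambda^\alpha)}{m\eta},\qquad S(\lambda)=\sum_{i=0}^N\frac{w_i}{\lambda+p_i},\qquad r(\lambda)=S(0)-S(\lambda)-U(0).$$
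Then $U\ge0$, with a zero of order at least two at each of $\lambda_1,\dots,\lambda_N$. Set $\delta=\eta^{1-\alpha}$.

**Lemma 2.** *We have $w_0>0$. For each fixed $\Lambda$, the function $E=U-\lambda^\alpha+r$ is analytic near the sector $0<|\lambda|\le\Lambda$, $|\arg\lambda|\le\pi/3$, and in that sector*
$$|E(\lambda)|\le C_\Lambda\,\delta\,|\lambda|^\alpha\max\{1,\lambda_1/|\lambda|\}.\tag{S5}$$

*Proof.* We may enlarge $\Lambda$ so that it exceeds $1$ and $2\lambda_N$.

*Real $\lambda$.* We have $D/m=\sum_{i\ge0}y_i$, where $y_0=w_0$ and, for $i\ge1$,
$$y_i=\frac{\nu_i}{2m}\big[a_{\varepsilon_i}+R(1-\varepsilon_i-b_{\varepsilon_i})\big]=w_ie^{-\lambda_it}+O\big(w_i\eta^2+w_i\eta\lambda_ite^{-\lambda_it/2}\big).$$
Substituting into $f(\varepsilon)-f(0)$ gives the identity
$$E=-\frac{\langle(a_\varepsilon+b_\varepsilon-1+\varepsilon)B\rangle}{m\eta}-\sum_{i\ge0}\int_0^\infty e^{-\eta t}\Big[(e^{-\lambda t}-a_\varepsilon)y_i+(1-e^{-\lambda t})(y_i-w_ie^{-\lambda_it})\Big]dt.\tag{S6}$$
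Use $|e^{-\lambda t}-a_\varepsilon|\le C(\varepsilon e^{-\lambda t/4}+\varepsilon^2)$ and $1-e^{-\lambda t}\le\min\{1,\lambda t\}$. For $0<\lambda\le\Lambda$ we obtain
$$|E|\le C\eta\lambda^\alpha(1+I)+C\min\{\eta,\lambda\}(1+M),\tag{S7}$$
where
$$I=\int_0^\infty e^{-(\eta+\lambda/4)t}|D|\,dt,\qquad M=\sum_{i\ge1}\frac{w_i\lambda_i}{p_i^2}.$$
Note that $\min\{\eta,\lambda\}\le\delta\lambda^\alpha$.

*Positivity of $w_0$.* For $R\ge2$ this follows from (S4). Let $R<2$. By (S3) and Cauchy–Schwarz, $I=O(\eta^{-1/2})$ and
$$M=\int_0^\infty(1-\eta t)e^{-\eta t}\sum_{i\ge0}w_ie^{-\lambda_it}\,dt\le C\eta^{-1/2}+C\eta(1+M).$$
Hence $|E|\le C\eta^{1/2-\alpha}\lambda^\alpha=o(\lambda^\alpha)$. Put $\lambda'=3\lambda_1/2$. The conditions $U(0)\ge0$, $U(\lambda_1)=0$ and $U(\lambda')\ge0$ give
$$\sum_{i\ge0}\frac{w_i}{p_i(\lambda_1+p_i)}\ge(1-o(1))\lambda_1^{\alpha-1},\qquad\sum_{i\ge0}\frac{w_i}{(\lambda'+p_i)(\lambda_1+p_i)}\le(\alpha+o(1))\lambda_1^{\alpha-1}.$$
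Each term of the first sum is $1+\lambda'/p_i$ times the corresponding term of the second. This factor is at most $\rho=1+\lambda'/p_1\le5/2$ for $i\ge1$, and at least $\rho$ for $i=0$. If $w_0\le0$, the first sum is therefore at most $\rho$ times the second. That gives $1\le5\alpha/2+o(1)$, contradicting $\alpha\le1/3$.

*The sharper real bound.* Replace $|D|$ by $\sum|y_i|$ in $I$. Then (S7) bounds the sum of the absolute values of the separate terms in (S6), including when $B$ is expanded as an average over types. All weights are now positive, so
$$I\le CS(\lambda)+C\eta(1+M),\qquad M\le2S(\lambda_1).$$
Since $S(1)=O(1)$, the inequality $U(\lambda_1)\le U(1)$ gives $S(\lambda_1)\le C+C\eta S(\lambda_1)$. Thus $S(\lambda)\le C\max\{1,\lambda_1/\lambda\}$. This proves (S5) for real $\lambda$, with absolute values taken term by term.

*Complex $\lambda$.* Each of these terms is a rational function of $\varepsilon$ whose degree is bounded in terms of $G$. Indeed, it is built from $\varepsilon$, from $1/(\lambda+p_i)$, and from the inverses of $\mathrm{Id}-\gamma P(\varepsilon)$ and $\mathrm{Id}-\gamma P(\varepsilon)\otimes P(\varepsilon_i)$. We claim that no pole satisfies $|\varepsilon|\le C\eta$ and $|\arg\varepsilon|\le0.35\pi/d$. It suffices to show that $P(\varepsilon)$ has spectral radius below $1/\gamma$ there.

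Because values never decrease, $P(\varepsilon)$ is block triangular, with one block for each table. By Lemma 1(i), each block at $\varepsilon=0$ has only zero eigenvalues, apart from at most one simple eigenvalue $1$. The latter continues to an analytic function $\theta(\varepsilon)$, which is real and at most $1$ for small $\varepsilon>0$. So either $\theta\equiv1$, or $\theta=1-\kappa\varepsilon^j+O(\varepsilon^{j+1})$ with $\kappa>0$.

If $j\le d+1$, then $|\arg\varepsilon^j|<0.47\pi$, and $|\theta|\le1$. If $j\ge d+2$, then $|\theta|\le1+O(\eta/T)<1/\gamma$. This proves the claim.

Now consider a window $\varepsilon_*\le|\varepsilon|\le2\varepsilon_*$, $|\arg\varepsilon|\le\pi/(3d)$. All poles are at distance at least $c\varepsilon_*$ from it, so the modulus of each denominator varies by a bounded factor across it. A numerator of bounded degree is bounded on the window by a constant times its maximum on $[\varepsilon_*,2\varepsilon_*]$. The real bound on each term therefore extends to the window, up to a constant. Summing proves (S5). ∎

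## S4. The spacing and frequencies of the types

By Lemma 2, $r$ is increasing and concave on $[0,\infty)$. Up to the error (S5), it lies below $\lambda^\alpha$. Cauchy's estimate shows that it is nearly tangent to $\lambda^\alpha$ at each exploring type:
$$r(\lambda_j)=(1+O(\delta))\lambda_j^\alpha,\qquad r'(\lambda_j)=(\alpha+O(\delta))\lambda_j^{\alpha-1}.\tag{S8}$$
These facts locate the types up to constant factors. Put $W_j=\sum_{i=0}^jw_i$.

**Lemma 3.** *(i) We have $\lambda_1\ge c\eta$ and $\lambda_N\asymp1$. Also $W_{j-1}\asymp W_j\asymp\lambda_j^{1+\alpha}$ for $1\le j\le N$, and $\lambda_{j+1}\le C\lambda_j$ for $1\le j<N$.*

*(ii) If $R<2$, then $\lambda_1\asymp\eta$ and $\nu_0=a^*+O(\eta)$. If $R\ge2$, then $\nu_0=0$ and $\lambda_1\asymp(R-2+\eta)^{d/(d+1)}$.*

*(iii) Some $\lambda_-\in[c\lambda_1,\lambda_1]$ satisfies $r(\lambda_-)\le\lambda_-^\alpha/2$.*

*(iv) For $y>0$ and $|\phi|<\pi$,*
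$$|r(ye^{i\phi})|\le\frac{Cy^\alpha\max\{1,\lambda_1/y\}^2}{\cos(\phi/2)}.$$
*Moreover, $|r(\lambda)|\le C$ whenever $|\lambda|\ge2p_N$.*

*Proof.* (i) We have $r'(2\lambda_1)\ge(1+\lambda_1/\eta)^{-2}r'(\lambda_1)$. Evaluating $r$ at $2\lambda_1$ therefore gives
$$1+\alpha(1+\lambda_1/\eta)^{-2}\le2^\alpha+O(\delta).$$
Since $2^\alpha<1+\alpha$, it follows that $\lambda_1\ge c\eta$. Consequently $W_j\le(\lambda_j+p_j)^2r'(\lambda_j)\le C\lambda_j^{1+\alpha}$.

Fix $\kappa>0$ with $\kappa^\alpha<1-2\alpha$. Separating the terms $i\ge j$ from the terms $i<j$ gives
$$(1-\kappa^\alpha-O(\delta))\lambda_j^\alpha\le r(\lambda_j)-r(\kappa\lambda_j)\le2\lambda_jr'(\lambda_j)+\frac{W_{j-1}}{\kappa\lambda_j}.$$
By (S8), $W_{j-1}\ge c\lambda_j^{1+\alpha}$. The bound on successive ratios follows, and $W_N\asymp1$ gives $\lambda_N\asymp1$.

(ii) If $\nu_0>0$, then $U(0)=0$, and so
$$r(\lambda_1)\ge\frac{w_0\lambda_1}{\eta(\lambda_1+\eta)}\ge\frac{c\lambda_1^{1+\alpha}}\eta.$$
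This forces $\lambda_1\asymp\eta$. When $R<2$, positivity of $w_0$ in (S4) does imply $\nu_0>0$. Then $w_0=O(\eta^{1+\alpha})$, and (S4) gives the value of $\nu_0$.

When $R\ge2$, part (i) shows that a fraction at least $c$ of the population has $\lambda\ge c$. Thus $\bar\varepsilon\asymp\eta$ and $\lambda_1^{1+\alpha}\asymp w_0\ge c\eta$. This excludes $\lambda_1\asymp\eta$. Hence $\nu_0=0$ and $w_0\asymp R-2+\eta$.

(iii) Take a small constant $\kappa$. If $\eta\le\kappa\lambda_1$, then
$$r(\kappa\lambda_1)\le r(\lambda_1)-\frac{w_0}{\lambda_1}\Big(\frac1{2\kappa}-1\Big)<0.$$
Otherwise $r'(0)\le(1+1/\kappa)^2r'(\lambda_1)$. Since $r(0)\le0$, concavity gives $r(\kappa'\lambda_1)\le C\kappa'\lambda_1^\alpha$, which suffices for a small constant $\kappa'$.

(iv) We have $r(\infty)=r(\lambda_N)+S(\lambda_N)=O(1)$, which gives the last assertion. It also shows, with (S5), that $0<r(y)\le Cy^\alpha$ for all $y\ge\lambda_1$. For such $y$ we have $yr'(y)\le4(r(2y)-r(y))\le Cy^\alpha$.

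For $y<\lambda_1$, use $r'(y)\le(\lambda_1/y)^2r'(\lambda_1)$ to get $|r(y)|+yr'(y)\le C\lambda_1^{1+\alpha}/y$. Finally, $|ye^{i\phi}+p|\ge(y+p)\cos(\phi/2)$ implies
$$|r(ye^{i\phi})-r(y)|\le2yr'(y)/\cos(\phi/2).\qquad∎$$

Parts (i) and (ii) give the ranges and frequencies stated in the main text, since $\lambda^{1+\alpha}=(\varepsilon/\eta)^{d+1}$.

## S5. Counting the types

We now show that the smoothed density of types, on a logarithmic scale, is within a bounded error of a triangle. Its area gives the count.

**Theorem 2.** *Let $G$ be finite and connected with $d\ge3$, and let $R$ lie in a compact subset of $(1,2)$ or of $[2,\infty)$. For all sufficiently large $T$, every ESD satisfies*
$$N=\frac{(d-2)(3d+2)}{16\pi^2d^2}\,\ell^2+O(1+\ell),\qquad\ell=\log(\lambda_N/\lambda_1).$$
*Consequently, equations (1) and (2) hold.*

*Proof.* Write $\lambda=e^\omega$, where $\omega=x+i\phi$ lies in the strip $|\phi|\le\pi$. Put $x_j=\log\lambda_j$, $x_-=\log\lambda_-$ and $L=\log(1/\eta)$, so that $\ell\le L+O(1)$. Define
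$$u(\omega)=1-r(e^\omega)e^{-\alpha\omega},\qquad\tilde u(\omega)=U(e^\omega)e^{-\alpha\omega}.$$
Fix a large constant $K$ with $x_-\ge x_1-K/2$, and put $x_+=x_N+K$. Let $\Omega$ be the rectangle $x_1-K\le x\le x_+$, $|\phi|\le\pi/3$. Lemmas 2 and 3 give
$$|u|\le C\ \text{ and }\ |\tilde u-u|\le C\delta\ \text{ on }\Omega,\qquad u(x_-)\ge\tfrac12,\qquad|u-1|\le\tfrac12\ \text{ for }x\ge x_+.\tag{S9}$$

**Step 1: a smoothed count.** The function $\beta(\omega)=\tanh(\omega/4)$ maps the open strip conformally onto the unit disc, and
$$-\log|\beta(x+i\phi)|=\operatorname{artanh}\frac{\cos(\phi/2)}{\cosh(x/2)}=2\sum_{n\text{ odd}}\frac{e^{-n|x|/2}\cos(n\phi/2)}n.$$
Its mean over $\phi\in(-\pi,\pi)$ is
$$k(x)=\frac4\pi\sum_{j\ge0}\frac{(-1)^je^{-(2j+1)|x|/2}}{(2j+1)^2}.$$
For $x>0$ we have $k'(x)=-(2/\pi)\arctan e^{-x/2}$. Hence $k$ decreases in $|x|$, $k\asymp e^{-|x|/2}$ and $|k'|\le Ck$. Also $k(x)\le-\log|\beta(x)|$ and $\int_{\mathbb R}k=\pi^2/2$.

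We also need
$$-\log|\beta(x+i\phi)|\le\tfrac85k(x)\qquad\text{if }|\phi|=\pi/3\text{ or }|x|\ge K.\tag{S10}$$
For the first case, expand $\operatorname{artanh}$ in odd powers. The ratio of $(\sqrt3/2)^n$ to the mean of $\cos^n(\phi/2)$ is below $1.37$ for $n=1$, is below $1.54$ for $n=3$, and decreases thereafter. For the second case, the ratio $-\log|\beta(x)|/k(x)$ tends to $\pi/2<8/5$ as $|x|\to\infty$.

For a set $J=\{n+1,\dots,N\}$, possibly empty, put
$$\Theta_J(\omega)=\prod_{j\in J}\beta(\omega-x_j)^2,\qquad g_J(x)=2\sum_{j\in J}k(x-x_j).$$
Call $J$ *admissible* if $\max g_J\le(0.55-\alpha)L$. Let $J$ be the largest admissible set, and abbreviate $\Theta=\Theta_J$ and $g=g_J$. Step 6 will show that $J$ contains every exploring type.

**Step 2: making the double zeros exact.** Following the Hermite interpolation formula, define
$$F(\omega)=\frac1{2\pi i}\oint_{\partial\Omega}\frac{\tilde u(\zeta)-u(\zeta)}{\Theta(\zeta)}\,\frac{d\zeta}{\zeta-\omega}.$$
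Set $v=\tilde u-\Theta F$ inside $\Omega$ and $v=u-\Theta F$ outside. By the jump relation for Cauchy integrals, the two definitions continue each other analytically. Thus $v-u$ is analytic on the closed strip and tends to zero at both ends. The function $v$ is real on the real axis and vanishes at least twice at each $x_j$ with $j\in J$.

At distance at least $1$ from $\partial\Omega$, (S10) gives
$$|F|\le CL\delta\,e^{(8/5)(0.55-\alpha)L}=CL\eta^{0.12+0.6\alpha}\le\delta':=\eta^{1/10}.$$
This applies on $[x_1,x_N]$ and on both edges of the strip. By the maximum principle, $|v-u|\le\delta'$ throughout the strip.

**Step 3: the argument principle.** On the upper edge,
$$e^{i\pi\alpha}u(x+i\pi)=e^{i\pi\alpha}-r(-e^x)e^{-\alpha x}$$
has imaginary part $\sin\pi\alpha$. Hence $|v|\ge c$ there, and $e^{i\pi\alpha}v(x+i\pi)$ has an argument $\psi(x)\in(0,\pi)$. The poles on this edge lie at $x=\log p_i$, for $0\le i\le N$.

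Let $n_\infty(x)$ count these poles to the right of $x$. Let $n_0(x)$ count the zeros of $v$ with real part greater than $x$, with multiplicity. Put
$$h(x)=\frac1{2\pi}\int_{-\pi}^\pi\log|v(x+i\phi)|\,d\phi.$$

Travel leftward along the upper edge from $+\infty$, where $v\to1$, with small indentations into the strip at the poles. Because $w_i>0$, the angle $\psi$ approaches $\pi$ just before a pole. The indentation adds another $\pi$ to the argument, and $\psi$ then restarts from $0$. The continuous argument of $v$ at $x+i\pi$ is therefore $2\pi n_\infty(x)+\psi(x)-\pi\alpha$. The lower edge is symmetric. The argument principle and the Cauchy–Riemann equations now give, almost everywhere,
$$h'=\psi/\pi-\alpha+2n_\infty-n_0.\tag{S11}$$

As $x\to-\infty$, either $v\to1$, if $r(0)=0$, or $v\sim|r(0)|e^{-\alpha\omega}$, if $r(0)<0$. In both cases $h'-\psi/\pi+\alpha\to0$. Hence **$v$ has exactly $2N+2$ zeros in the strip.**

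**Step 4: eliminating the boundary angle.** In the upper half of the $\lambda$-plane, consider
$$\Phi(\lambda)=r(\lambda)-e^{-2\pi i\alpha}\lambda^\alpha.$$
Since $\operatorname{Im}r\ge0$ and $\alpha<1/2$, we have $\operatorname{Im}\Phi\ge c|\lambda|^\alpha$. On the negative axis,
$$\Phi(-e^x)=-e^{\alpha x}\,\overline{e^{i\pi\alpha}u(x+i\pi)},\tag{S12}$$
so $\arg\Phi(-e^x)=\pi-\psi(x)+O(\delta')$.

Let $h_\Phi(x)$ be the mean of $\log|\Phi(e^{x+i\phi})|$ over $0<\phi<\pi$. Lemma 3(iv) and the lower bound on $\operatorname{Im}\Phi$ give $h_\Phi(x)=\alpha x+O(1)$ for $x\ge x_1-K$. The Cauchy–Riemann equations give $\pi h_\Phi'=\arg\Phi(-e^x)-\arg\Phi(e^x)$. Substitute for $\psi$ in (S11) and integrate. Since $\delta'L=o(1)$, we obtain
$$h(x')-h(x)=\int_x^{x'}(\sigma+2n_\infty-n_0)+O(1)\qquad(x_1\le x\le x'\le x_+),\tag{S13}$$
where
$$\sigma(x)=1-2\alpha-\frac1\pi\arg\big(1-u(x)-e^{-2\pi i\alpha}\big).$$
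The quantity $\sigma$ is a strictly decreasing Lipschitz function of the real number $u(x)$. It equals $0$ at $u=1$, and $\frac12-\alpha$ at $u=0$.

On $[x_1,x_+]$ we have $u\ge-C\delta$, and hence $\sigma\le\frac12-\alpha+C\delta$. On $[x_1,x_N]$, monotonicity of $r$ and Lemma 3(i) give $1-u\ge c$, and hence $\sigma\ge c$.

**Step 5: comparing $h$ with the smoothed count.** Let $\Gamma$ be the Green function of the strip, and $H$ the Poisson integral of the boundary values of $\log|v|$. Then
$$\log|v(\omega)|=H(\omega)-\sum_{v(\zeta)=0}\Gamma(\omega,\zeta).\tag{S14}$$
This follows from the Phragmén–Lindelöf principle, since the finitely many boundary singularities are logarithmic and the growth at the ends is at most linear. For real $\zeta$ we have $\Gamma(\omega,\zeta)=-\log|\beta(\omega-\zeta)|$. For every $\zeta$, the mean of $\Gamma(\cdot,\zeta)$ over a vertical cross-section is bounded by an absolute constant.

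To bound $H$, note that $\operatorname{Re}\sqrt{-i\Phi}$ is a positive harmonic function comparable to $|\Phi|^{1/2}$. Its value at $ie^x$ dominates the Poisson integral of its boundary values. By (S12) and Lemma 3(iv),
$$\int_x^{x+1}|u(s+i\pi)|^{1/2}\,ds\le Ce^{(x_1-x)_+}.$$
Since $c\le|v|\le|u|+1$ on the edges, the $L^2$ norm of $\log|v|$ on this interval is $O(1+(x_1-x)_+)$. The Poisson kernel of the strip at a real point is bounded and decays exponentially. Its mean over $\phi$ also decays exponentially and has only a logarithmic singularity. By Cauchy–Schwarz, both $H(x)$ and the mean of $H(x+i\phi)$ are $O(1)$ for $x\ge x_1-K$.

Keeping only the double zeros indexed by $J$ in (S14), we conclude that
$$h(x)\le-g(x)+C,\qquad|v(x)|\le Ce^{-g(x)}\qquad(x\ge x_1-K).\tag{S15}$$

**Step 6: $J$ contains every exploring type.** The function $\tilde u$ is bounded on $\Omega$, and $\tilde u(x_-)\ge1/3$. By Jensen's inequality, for each fixed $s$ the number of $x_j\le x_1+s$ is at most a constant $C(s)$. Admissibility allows only $O(L)$ points $x_j$ with $j\in J$ in any unit interval. The sum below is therefore at most $C(s)+CLe^{-s/2}$ for every $s$, so
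$$\sum_{j\in J}e^{-(x_j-x_1)/2}=o(L).\tag{S16}$$

Suppose that $J\ne\{1,\dots,N\}$. By maximality, $\max g\ge(0.55-\alpha)L-2k(0)$. This maximum is attained at a point $x^*$ between $\min_{j\in J}x_j$ and $x_N$. By (S16), $g(x^*)\le e^{(x^*-x_1)/2}\,o(L)$, so $x^*-x_1\to\infty$.

Put $x'=\log(e^{x^*}+\eta)=x^*+o(1)$. Since $|g'|\le Cg$, (S15) gives
$$-h(x')\ge(0.55-\alpha-o(1))L.$$

On the other hand, every pole to the right of $x'$ has its index in $J$. Therefore, by (S16) and $\eta\le C\lambda_1$,
$$\int_{x'}^{x_+}(2n_\infty-n_0)\le2\sum_{j\in J}\log(1+\eta/\lambda_j)=o(L).$$
By (S9), $h(x_+)=O(1)$. Equation (S13) now gives $-h(x')\le(\frac12-\alpha+o(1))L$, a contradiction. Hence $J=\{1,\dots,N\}$.

**Step 7: the two remaining zeros.** The types account for $2N$ of the $2N+2$ zeros of $v$. Thus $v/\Theta$ has exactly two zeros, and (S14) improves to $h=-g+O(1)$. Let $\xi(x)\in\{0,1,2\}$ count those two zeros that lie to the right of $x$.

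We claim that $\xi=1$ only on a subset of $[x_1,x_N]$ of length at most $2$. If the zeros are nonreal they are conjugate, and $\xi$ never equals $1$. The same holds for a double zero. If they are real and distinct, then $v/\Theta$ is negative between them. By (S14), $|v/\Theta|\ge c$ at points of $[x_1,x_N]$ at distance at least $1$ from both. But no exploration rate can invade an ESD, so on this interval
$$v/\Theta=\tilde u/\Theta-F\ge-\delta'.$$
Every point of $[x_1,x_N]$ between the two zeros is therefore within distance $1$ of one of them, which proves the claim.

So there is a point $\hat x\in[x_1,x_N]$ such that, outside a set of length at most $2$, we have $\xi=2$ on $[x_1,\hat x)$ and $\xi=0$ on $(\hat x,x_N]$.

**Step 8: the triangle.** Put $\chi(x)=\#\{i\ge0:\lambda_i\le e^x<p_i\}$. Equation (S13) becomes
$$g(x)-g(x')=\int_x^{x'}(\sigma-\xi+2\chi)+O(1)\qquad(x_1\le x\le x'\le x_N).\tag{S17}$$
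By (S9) and (S15), $g(x_-)$ and $g(x_+)$ are bounded. Since $|g'|\le Cg$, so are $g(x_1)$ and $g(x_N)$.

Taking $x=x_1$ in (S17) gives $g(x_1+s)\le2s+C$. The interval $[x_1+s,x_1+s+1]$ therefore contains $O(1+s)$ types. It follows that
$$\int_{x_1}^{x_N}\chi\le C+\sum_{j\ge1}\eta/\lambda_j=O(1),$$
and we may drop $\chi$ from (S17).

Now integrate from $x_1$ on the left of $\hat x$, and from $x_N$ on the right. Since $c\le\sigma\le1$, we get
$$g(x)\ge c\min\{x-x_1,\ x_N-x\}-C.$$
By (S15), $|u|\le Ce^{-g}+\delta'$, so $\int_{x_1}^{x_N}|u|=O(1)$. We may therefore replace $\sigma$ by $\frac12-\alpha$ in (S17). This gives
$$g(x)=\begin{cases}(\frac32+\alpha)(x-x_1)+O(1),&x_1\le x\le\hat x,\\[2pt](\frac12-\alpha)(x_N-x)+O(1),&\hat x\le x\le x_N.\end{cases}$$
Both formulas hold at $\hat x$. Hence $g$ is within $O(1)$ of a triangle with base $\ell$ and height $\frac12(\frac32+\alpha)(\frac12-\alpha)\ell$.

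Outside $[x_1,x_N]$, the function $g$ decays exponentially from bounded values. Since $\int k=\pi^2/2$,
$$\pi^2N=\int_{\mathbb R}g=\frac{(3+2\alpha)(1-2\alpha)}{16}\,\ell^2+O(1+\ell).$$
This is the stated formula. By Lemma 3, $\ell=\frac{1}{d+1}\log T+O(1)$ when $R<2$, and $\ell=-\frac d{d+1}\log(R-2+\eta)+O(1)$ when $R\ge2$. Substitution gives (1) and (2). ∎

## S6. Independence of the graph, and the social dilemma

The approximation of section S3 also identifies the limiting population and its payoff.

**Theorem 3.** *Fix $R>1$ and a graph with $d\ge3$. As $T\to\infty$, the law of $\varepsilon/\eta$ under any ESD converges weakly to a limit determined by $d$ and $R$. The expected collective payoff of a random pair tends to $R$ if $R\ge2$, and to $3R/(R+1)$ if $R<2$. The collective payoff of the pair $(\eta,0)$ tends to $R+1$.*

*Proof.* By Lemma 3, the measures $\sum_{i\ge1}w_i\delta_{\lambda_i}$ have uniformly bounded support and give mass $O(\lambda^{1+\alpha})$ to $(0,\lambda]$. Here $\delta_{\lambda_i}$ denotes a point mass. By (S3), (S4) and Lemma 3(ii), their total mass tends to $(R+1)b^*/(2B^*)$, and $w_0\to w^*=(R/2-1)_+/B^*$.

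Any subsequential limit $\mu$ is thus carried by $(0,\infty)$ and satisfies $\int d\mu/\lambda<\infty$. By Lemma 2, it is carried by the minimizers over $(0,\infty)$ of
$$V_\mu(\lambda)=\lambda^\alpha+\frac{w^*}\lambda+\int\frac{d\mu(\lambda')}{\lambda+\lambda'}.$$
These conditions involve only $d$ and $R$. If $\mu$ and $\mu'$ both satisfy them, then
$$0\ge\int(V_\mu-V_{\mu'})\,d(\mu-\mu')=\int_0^\infty\Big(\int e^{-\lambda t}\,d(\mu-\mu')(\lambda)\Big)^2dt.$$
Their Laplace transforms agree, so $\mu=\mu'$. The law of $\lambda$ therefore converges to $a^*\delta_0+2B^*\mu/(R+1)$, and $\varepsilon/\eta=\lambda^\alpha$.

A random pair collects $2\max f$. Section S3 shows that this tends to $2B^*=R(2-b^*)$, which is the stated value. The pair $(\eta,0)$ collects $1+R\langle b_\eta\rangle=R+1-O(\eta)$. ∎

Wolfe and Plotkin call a social dilemma *strict* when a Nash equilibrium has a lower collective payoff than some locally stable pair, meaning a pair at which neither agent gains from a small change of rate.

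**Theorem 4.** *Fix $R>2$ and a graph with $d\ge3$. For all sufficiently large $T$, a pure Nash equilibrium exists. At every such equilibrium both agents explore, and the collective payoff is $R+O(\eta)$. There is also a locally stable pair with one stayer and collective payoff $R+1-O(\eta)$. The game therefore has a strict social dilemma.*

*Proof.* The continuous function
$$\sum_{i=1}^2\langle a_{\varepsilon_i}+Rb_{\varepsilon_i}\rangle-\tfrac12\langle a_{\varepsilon_1}a_{\varepsilon_2}+Rb_{\varepsilon_1}b_{\varepsilon_2}\rangle$$
of the two agents' rates is an exact potential. Any maximizer is a pure Nash equilibrium.

Against any opponent we have $A\le1$ and $B\ge R/2$. The payoff of rate $\varepsilon$ is therefore at most
$$\langle B\rangle-(R/2-1)\langle1-b_\varepsilon\rangle.$$
The rate $\eta$ earns $\langle B\rangle-O(\eta)$. Every best response thus satisfies $\langle1-b_\varepsilon\rangle=O(\eta)$, which proves the claims about Nash equilibria.

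Finally, let $\varepsilon^\dagger$ be a best response to a stayer. At $(\varepsilon^\dagger,0)$ the explorer cannot gain by any change, and by (S2) the stayer loses from a small one. This pair is locally stable, and it collects $1+R\langle b_{\varepsilon^\dagger}\rangle=R+1-O(\eta)$. ∎
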